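# Zero-shot causal learning: a corrected bound with an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that predict the effects of untried interventions need guarantees that account for two sample sizes: the number of training interventions, and the number of individuals per intervention. Nilforoshan et al. stated such a guarantee for empirical risk minimization, and derived it from Bousquet's concentration inequality. However, their theorem is false as stated. We give an instance in which its bound tends to zero while the excess loss is always at least 1/2. We then prove a corrected theorem with the same four terms and numerical constants that are no larger. It differs from the original in three ways, and we show that each is needed. The proof uses no external concentration or contraction result. In place of Bousquet's inequality and the entropy method behind it, we use one change of measure and one coupling.

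## 1 Introduction

A prediction about a new drug is useful only if accuracy on existing drugs carries over to it. Suppose that a model is fit to records of $n$ drugs with $m$ patients each. More patients tell us more about these particular drugs, but only more drugs show how effects vary from one drug to the next. A generalization bound has to track both sources of information.

Nilforoshan et al. [1] call this problem zero-shot causal learning. Their main theorem bounds the excess loss of empirical risk minimization (ERM) by a Rademacher complexity and a confidence term. Their idea is that smoothness in the intervention, combined with a Poincaré inequality, makes the confidence term small.

However, the theorem cannot be proved at its stated strength, because it has counterexamples. Its proof also takes the hardest step from Bousquet [2], whose inequality requires substantial machinery of its own.

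**Present work.** We first refute the published statement (Proposition 1). We then prove a corrected one (Theorem 2). It repairs the complexity term, accounts for the smoothness of the true effect, and keeps track of the range of the noisy labels. The published inequality follows under explicit additional conditions.

The simplification lies in the concentration step. We tilt the law of the data by the exponential of the supremum that we wish to control. Each tilted observation then has a conditional density of at most $K=e^\lambda$. Keeping it with probability $1/K$, and otherwise redrawing it suitably, restores an i.i.d. sample. Jensen's inequality now bounds the Laplace transform directly, with no logarithmic Sobolev inequality and no differential inequality. The complete proof consists of three short lemmas (Appendix A).

## 2 Related work

The closest work is [1], and we know of no later proof or correction of its theorem. We keep its idea of bounding the variance by the law of total variance and a Poincaré inequality. Our symmetrization and contraction steps are classical [3, 4], and we include their proofs. The separation of errors within and between interventions corresponds to the out-of-sample and participation gaps of Yuan et al. [5] in federated learning.

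Bernstein inequalities for suprema are due to Talagrand [6]. Ledoux [7] reproved them by the entropy method, which Bousquet [2] and Klein and Rio [8] refined to obtain sharp constants. These proofs tensorize entropy and then integrate a differential inequality. Our Lemma 6 is slightly weaker than Bousquet's inequality: it has a 3 where he has a 2. This loss fits within the constants of [1].

The ingredients of Lemma 6 have precedents. The pointwise density bound is essentially Lemma 3.1 of [8]. Factoring a changed measure into conditional laws is the starting point of Marton's transportation method [9]; see Samson [10] for related bounds on suprema. Bounding an exponential moment by an expected supremum is in the spirit of Vitale's Gaussian inequality [11]. Couplings between i.i.d. samples and sequences with bounded conditional densities are used in smoothed online learning [12, 13]. There, each dependent observation is hidden among several independent draws, with a small probability of failure. We use one draw per observation and match conditional means exactly. To our knowledge, this derivation of Lemma 6 is new.

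## 3 Background: the published bound

The training data contain $n$ independent interventions $w^{(j)}\sim P_W$. Each has $m$ independent recipients $x_i^{(j)}\sim P_X$. The effect $y\in[0,1]$ is observed as $\tilde y=y+\xi$, where the noise $\xi$ is independent, centered, and bounded by $\epsilon$ in absolute value. For a family $\mathcal F$ of $[0,1]$-valued functions, let $\hat f$ and $f^*$ minimize, respectively,

$$
\hat L(f)=\frac1{nm}\sum_{j,i}\big(f(w^{(j)},x_i^{(j)})-\tilde y_i^{(j)}\big)^2,
\qquad L(f)=\mathbb E\,(f(w,x)-y)^2 .
$$

It is assumed that $\mathbb E\|\nabla_wf\|^2\le\beta^2$ for all $f\in\mathcal F$, and that $P_W$ has Poincaré constant $C$. With independent uniform signs $\sigma_i^j$, the zero-shot Rademacher complexity is

$$
R_{nm}=\frac1{nm}\,\mathbb E\sup_{f\in\mathcal F}\sum_{j,i}\sigma_i^j f(w^{(j)},x_i^{(j)}).
$$

Throughout, $0<\delta<1$ and $s=\log(1/\delta)/n$. Theorem 1 of [1] asserts that, with probability at least $1-\delta$ and with $R=R_{nm}$,

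$$
L(\hat f)-L(f^*)\le 8(1+\epsilon)R+8\sqrt{(1+\epsilon)Rs}+\frac{2s}3+(1+\epsilon)\sqrt{\Big(32C\beta^2+\frac{2(1+\epsilon)^2}m\Big)s}. \tag{1}
$$

## 4 Theoretical analysis

### 4.1 The published bound is false

The proof in [1] symmetrizes by exchanging single observations between two independent datasets. This does not preserve their joint law, because the $m$ observations of a task share one intervention. The gap cannot be filled.

**Proposition 1.** *For every $n$, there is an instance with $m=n$, $\epsilon=0$, $y\equiv0$, $C=\beta=1$ and $R_{nm}\le n^{-1/2}$ in which every ERM solution satisfies $L(\hat f)-L(f^*)\ge1/2$.*

For fixed $\delta$, the right side of (1) is $O(n^{-1/2})$ in these instances. Thus (1) fails with probability one for large $n$, and larger numerical constants would not help.

*Proof.* Let $P_W=\mathcal N(0,I_d)$, which has $C=1$ [14, Theorem 3.20]. Choose $d$ so that $(1+2/n^2)^{-d/2}\le1/(8n)$. Let $\mathcal F$ consist of the constant $1/2$ and the functions

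$$
f_a(w)=\prod_{j=1}^n\Big(1-e^{-\|w-a_j\|^2/n^2}\Big),\qquad a_1,\dots,a_n\in\mathbb R^d .
$$

Each factor lies in $[0,1]$ and has gradient norm at most $1/n$, since $2ue^{-u^2}\le1$. Hence $\|\nabla f_a\|\le1$ everywhere. A Gaussian integral gives

$$
L(f_a)\ge1-2\sum_j\mathbb E\,e^{-\|w-a_j\|^2/n^2}\ge1-2n(1+2/n^2)^{-d/2}\ge\tfrac34 .
$$

So $f^*\equiv1/2$, with loss $1/4$. Taking $a_j=w^{(j)}$ gives zero training loss, so every ERM solution is some $f_a$. Finally, no member of $\mathcal F$ depends on $x$, and therefore $R_{nm}\le\frac1{nm}\sum_j\mathbb E|\sum_i\sigma_i^j|\le m^{-1/2}$. ∎

### 4.2 The corrected bound

We make three changes.

*(1) Complexity across interventions.* Write $L(f\mid w)=\mathbb E[(f(w,x)-y)^2\mid w]$, and set

$$
D_n=\mathbb E\sup_{f\in\mathcal F}\Big(L(f)-\frac1n\sum_jL(f\mid w^{(j)})\Big),
\qquad \bar R=\min\Big\{R_{nm}+\frac{D_n}4,\ R_{n1}\Big\}.
$$

The term $D_n$ is the generalization gap that remains with unlimited recipients per intervention. The quantity $R_{n1}$ is the ordinary Rademacher complexity of $\mathcal F$ on $n$ samples.

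*(2) Smoothness of the effect.* Let $\tau(w,x)=\mathbb E[y\mid w,x]$, and suppose that $\mathbb E\|\nabla_w\tau\|^2\le\gamma^2$. The variance calculation in [1] treats the law of $(x,\tilde y)$ as independent of $w$, which gives $\gamma=0$.

*(3) Range of the residuals.* Let $B\in[1,1+\epsilon]$ satisfy $\sup_f|f(w,x)-\tilde y|\le B$ almost surely. The choice $B=1+\epsilon$ is always valid. The concentration step in [1] takes $B=1$.

**Theorem 2.** *With probability at least $1-\delta$,*

$$
L(\hat f)-L(f^*)\le4B\bar R+B\sqrt{48\bar Rs}+\frac{2Bs}3+\sqrt{\Big(32C\beta^2+16C\gamma^2+\frac{2(2B-1)^2}m\Big)s}. \tag{2}
$$

*If $\tau\in\mathcal F$, the term $16C\gamma^2$ can be omitted.*

To compare (2) with (1), suppose that $\gamma=0$ or $\tau\in\mathcal F$.

- For any noise level, the first and last terms of (2) are at most those of (1) with $R=\bar R$, since $2B-1\le(1+\epsilon)^2$. The two middle terms are larger by at most a factor $1+\epsilon$.
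- If $B=1$, as in the proof in [1], then (2) implies (1) with $R=\bar R$, term by term.
- If also $D_n\le\frac43R_{nm}$, then $\bar R\le\frac43R_{nm}$, and (2) implies (1) exactly as published.

Appendix A contains the proof. Proposition 1 shows that the first change is needed, and Appendix B shows the same for the other two.

## 5 Conclusion

The zero-shot bound of [1] is false as published, but a corrected form holds and has an elementary proof. Smoothness in the intervention does reduce the confidence term, as its authors proposed. However, adding recipients cannot make up for a hypothesis class that is too rich for the number of training interventions.

## A Proof of Theorem 2

### A.1 Problem setup and assumptions

We use the notation of Sections 3 and 4.2. A *task* is a tuple $Z=(w,(x_i,\tilde y_i)_{i\le m})$, and the training set consists of $n$ i.i.d. tasks. Given $w$, the $m$ pairs of a task are i.i.d., and $x_i$ has law $P_X$. Write

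$$
\ell_f=(f(w,x)-\tilde y)^2,\qquad \tilde L(f)=\mathbb E\,\ell_f=L(f)+\mathbb E\,\xi^2 .
$$

As in [1], the minimizers $\hat f$ and $f^*$ are assumed to exist. For measurability, we adopt the usual convention that every member of $\mathcal F$ is a pointwise limit of a sequence from a fixed countable subfamily. All suprema may then be taken over that subfamily. "Smooth" means continuously differentiable in $w$.

**Assumption 3.** Every $f\in\mathcal F$ is smooth, with $\mathbb E\|\nabla_wf\|^2\le\beta^2$. The function $\tau$ is smooth, with $\mathbb E\|\nabla_w\tau\|^2\le\gamma^2$.

**Assumption 4.** Every bounded smooth function $F$ satisfies $\operatorname{Var}F(w)\le C\,\mathbb E\|\nabla F(w)\|^2$.

### A.2 Formal theorem statement

**Theorem 5.** *Suppose that Assumptions 3 and 4 hold, and put $v=16C\beta^2+8C\gamma^2+(2B-1)^2/m$. With probability at least $1-\delta$, every ERM solution satisfies*

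$$
L(\hat f)-L(f^*)\le4B\bar R+\sqrt{(2v+48B^2\bar R)\,s}+\frac{2Bs}3 .
$$

*If $\tau\in\mathcal F$, the term $8C\gamma^2$ can be omitted from $v$.*

Theorem 2 follows because the square root is subadditive.

### A.3 Proof of the main theorem

We prove a concentration lemma and then bound the variance and the mean that enter it. We write $Pg$ for $\int g\,dP$.

**Lemma 6.** *Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$. Let $\mathcal G$ be a countable family of bounded measurable functions with $Pg=0$, $g\le M$ and $Pg^2\le v$, where $M>0$. Put $U=\sup_g\frac1n\sum_jg(Z_j)$. With probability at least $1-\delta$,*

$$
U\le\mathbb EU+\sqrt{2(v+3M\,\mathbb EU)\,s}+Ms/3 .
$$

*Proof.* Rescale so that $M=1$. Fix $\lambda>0$, and put $K=e^\lambda$, $\phi=e^\lambda-1-\lambda$ and $T(z)=\sup_g\sum_jg(z_j)$. We first show that

$$
\log\mathbb E\,e^{\lambda T(Z)}\le\lambda K\,\mathbb E\,T(Z)+nv\phi . \tag{3}
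$$

By monotone convergence, we may take $\mathcal G$ to be finite.

**Tilt.** Let $Y=(Y_1,\dots,Y_n)$ have density $e^{\lambda T}/\mathbb E e^{\lambda T(Z)}$ with respect to $P^n$. Let $P_j$ denote integration of the $j$-th coordinate against $P$. Given $Y_1,\dots,Y_{j-1}$, the density of $Y_j$ with respect to $P$ is

$$
q_j=\frac{P_{j+1}\cdots P_n\,e^{\lambda T}}{P_jP_{j+1}\cdots P_n\,e^{\lambda T}} .
$$

Since $g\le1$ and $Pg=0$,

$$
T\le1+\max_g\sum_{k\ne j}g(z_k)\le1+P_jT .
$$

Jensen's inequality gives $e^{\lambda T}\le KP_je^{\lambda T}$, and hence $q_j\le K$.

The product of the $q_j$ is the density of $Y$. Taking logarithms and then expectations,

$$
\log\mathbb E\,e^{\lambda T(Z)}=\mathbb E\Big[\lambda T(Y)-\sum_jP(q_j\log q_j)\Big].
$$

We use two scalar inequalities. The first is $q\log q\ge qu+q-e^u$, which is $e^t\ge1+t$ at $t=u-\log q$. The second is $e^{\lambda u}\le1+\lambda u+\phi u^2$ for $u\le1$, which holds because $(e^t-1-t)/t^2$ is increasing. For every $g\in\mathcal G$ they give

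$$
P(q_j\log q_j)\ge\lambda P(q_jg)+1-Pe^{\lambda g}\ge\lambda P(q_jg)-v\phi .
$$

Applying this to a $g$ that attains $T(Y)$, we obtain

$$
\log\mathbb E\,e^{\lambda T(Z)}\le\lambda\,\mathbb E\max_g\sum_j\big(g(Y_j)-P(q_jg)\big)+nv\phi . \tag{4}
$$

**Couple.** Given $Y$, and independently for each $j$, set $Z_j'=Y_j$ with probability $1/K$. Otherwise, draw $Z_j'$ from the density $(K-q_j)/(K-1)$. This is a probability density because $q_j\le K$.

The variables $Z_k'$ with $k<j$ use only $Y_1,\dots,Y_{j-1}$ and independent randomness. So, given $(Y_k,Z_k')_{k<j}$, the density of $Z_j'$ is $q_j/K+(K-q_j)/K=1$. Thus $Z'$ has law $P^n$. Moreover, since $Pg=0$,

$$
K\,\mathbb E[g(Z_j')\mid Y]=g(Y_j)+P\big((K-q_j)g\big)=g(Y_j)-P(q_jg).
$$

By Jensen's inequality, the expected maximum in (4) is at most $K\,\mathbb E\,T(Z')$. This proves (3).

**Choose $\lambda$.** Note that $\mathbb EU\ge0$, and put $V=v+3\,\mathbb EU$. If $V=0$, then $U=0$ almost surely, so assume $V>0$. For $\lambda<3$, expand the exponentials in (3) and use $k!\ge2\cdot3^{k-2}$ for $k\ge1$:

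$$
\frac1n\log\mathbb E\,e^{\lambda n(U-\mathbb EU)}\le\lambda(e^\lambda-1)\,\mathbb EU+v\phi\le\frac{V\lambda^2}{2(1-\lambda/3)} .
$$

By Markov's inequality, $U-\mathbb EU\le\frac{V\lambda}{2(1-\lambda/3)}+\frac s\lambda$ with probability at least $1-\delta$. For $1/\lambda=1/3+\sqrt{V/(2s)}$, the right side equals $\sqrt{2Vs}+s/3$. ∎

We will apply Lemma 6 to the advantage of $f$ over $f^*$ on one task,

$$
G_f(Z)=\frac1m\sum_{i=1}^m(\ell_{f^*}-\ell_f)(w,x_i,\tilde y_i).
$$

When $\tau\in\mathcal F$, we take $f^*=\tau$, which minimizes $L$.

**Lemma 7.** *For every $f\in\mathcal F$, we have $|G_f|\le2B-1$ and $\operatorname{Var}G_f\le v$, with $v$ as in Theorem 5.*

*Proof.* The numbers $|f-\tilde y|$ and $|f^*-\tilde y|$ lie in $[0,B]$ and differ by at most 1. Their squares therefore differ by at most $B^2-(B-1)^2=2B-1$. This proves the first claim, and it gives $\operatorname{Var}(G_f\mid w)\le(2B-1)^2/m$.

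Next, $\mathbb E[G_f\mid w]=\mathbb E_x\Delta(w,x)$, where $\Delta=(f^*-\tau)^2-(f-\tau)^2$. Jensen's inequality and Assumption 4 yield

$$
\operatorname{Var}_w(\mathbb E_x\Delta)\le\mathbb E_x\operatorname{Var}_w\Delta\le C\,\mathbb E\|\nabla_w\Delta\|^2 .
$$

Here

$$
\tfrac12\nabla_w\Delta=(f^*-\tau)\nabla_wf^*+(\tau-f)\nabla_wf+(f-f^*)\nabla_w\tau .
$$

The three squared differences of three numbers in $[0,1]$ sum to at most 2. Cauchy–Schwarz therefore gives $\mathbb E\|\nabla_w\Delta\|^2\le8(2\beta^2+\gamma^2)$. If $f^*=\tau$, we instead use $\|\nabla_w\Delta\|\le2\|\nabla_wf-\nabla_w\tau\|$, which gives the bound $16\beta^2$. The law of total variance completes the proof. ∎

**Lemma 8.** $\ \mathbb E\sup_f\big(\tilde L(f)-\hat L(f)\big)\le4B\bar R$.

*Proof.* Consider independent observations indexed by $k$, not necessarily identically distributed. Let $f_k$ and $\ell_{f,k}$ be the prediction and the loss on observation $k$. We claim that

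$$
\mathbb E\sup_f\sum_k(\mathbb E\ell_{f,k}-\ell_{f,k})\le2\,\mathbb E\sup_f\sum_k\sigma_k\ell_{f,k}\le4B\,\mathbb E\sup_f\sum_k\sigma_kf_k . \tag{5}
$$

For the first inequality, replace each mean by an independent copy, using Jensen's inequality. Then exchange each observation with its copy according to $\sigma_k$, and split the supremum.

For the second, condition on everything except one sign $\sigma_k$, and let $c(f)$ be the sum of the other terms. Since $|\ell_{f,k}-\ell_{h,k}|\le2B|f_k-h_k|$,

$$
\begin{aligned}
\mathbb E_{\sigma_k}\sup_f\big(c(f)+\sigma_k\ell_{f,k}\big)
&\le\tfrac12\sup_{f,h\in\mathcal F}\big(c(f)+c(h)+2B|f_k-h_k|\big)\\
&=\mathbb E_{\sigma_k}\sup_f\big(c(f)+2B\sigma_kf_k\big).
\end{aligned}
$$

Repeating this for each $k$ proves (5).

Given the interventions, all $nm$ observations are independent, and $\hat L(f)$ has conditional mean $\frac1n\sum_jL(f\mid w^{(j)})+\mathbb E\xi^2$. Adding and subtracting this mean, and applying (5) conditionally, bounds the expectation in the lemma by $D_n+4BR_{nm}$. This is at most $4B(R_{nm}+D_n/4)$.

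Alternatively, for each fixed $i$, the $n$ observations $(w^{(j)},x_i^{(j)},\tilde y_i^{(j)})$ are i.i.d. Applying (5) to them and averaging over $i$ gives the bound $4BR_{n1}$. ∎

*Proof of Theorem 5.* Let $g_f=G_f-\mathbb EG_f$. Since $-\mathbb EG_f=L(f)-L(f^*)\le1$, Lemma 7 gives $g_f\le2B$ and $\mathbb Eg_f^2\le v$. Put

$$
U=\sup_f\frac1n\sum_jg_f(Z_j)=\sup_f\big(\tilde L(f)-\hat L(f)\big)+\hat L(f^*)-\tilde L(f^*).
$$

Every ERM solution has $\hat L(\hat f)\le\hat L(f^*)$, so $L(\hat f)-L(f^*)\le U$. The difference $\hat L(f^*)-\tilde L(f^*)$ has mean zero, so $\mathbb EU\le4B\bar R$ by Lemma 8. Lemma 6 with $M=2B$ now gives the theorem. ∎

## B Necessity of the remaining changes

Replacing $R_{nm}$ by $\bar R$ is not enough to repair (1). The two examples below are not used in Appendix A.

### B.1 The dependence on $\gamma$

Let $w$ be uniform on $(0,1)$, and let $y=(1-6/\sqrt n)\,w$ with $n>36$. Take $\epsilon=0$ and $m=n$, and let $\mathcal F$ consist of the constants 0 and 1. Then $B=1$, $\beta=0$ and $\bar R\le R_{n1}\le1/(2\sqrt n)$.

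The constant 1 has excess loss $\mathbb E(1-2y)=6/\sqrt n$. ERM selects it whenever the average label exceeds $1/2$. By the central limit theorem, the probability of this event tends to a constant $p>0$. For $\delta=p/2$, the right side of (1) with $R=\bar R$ is at most $(4+o(1))/\sqrt n$. So (1) fails for large $n$.

### B.2 The dependence on $B$

Take a large $\epsilon$, then $n\ge\epsilon^6$, and then a sufficiently large $m$. Let $y\equiv0$, so that $\gamma=0$, and let $\xi=\pm\epsilon$ with equal probabilities. Let $w$ have density $\frac12e^{-|w|}$, which has $C=4$ [15]. Let $x$ be uniform on a set of $m^3$ points.

Put $a=\log(\epsilon^2n)$ and $\eta=\epsilon/(4n)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ below $a-1$, $\chi=1$ above $a$, and $|\chi'|\le2$. Let $\mathcal F$ consist of the constant $1/2$ and the functions

$$
f_h(w,x)=(1-\chi(w))(\tfrac12+\eta)+\chi(w)h(x),
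$$

where $h$ ranges over all $\{0,1\}$-valued functions. With $p=\Pr(w>a-1)\le2/(\epsilon^2n)$, we have

$$
\beta^2\le4p,\qquad \bar R\le R_{n1}\le\frac\eta{\sqrt n}+p\le\frac3{\epsilon^2n},\qquad L(f_h)-L(\tfrac12)\ge\eta-p\ge\frac\epsilon{5n}.
$$

With probability at least $1/(4\epsilon^2)$, one training intervention exceeds $a$ and all the others are at most $a-1$. Condition on this event. With probability tending to one as $m\to\infty$, the recipients of the exceptional intervention are distinct. We can then choose $h$ to equal 1 on exactly those recipients whose noise is $+\epsilon$.

On the exceptional task, the average loss of $f_h$ is smaller than that of the constant $1/2$ by at least $\epsilon-3/4$. On each other task, it is larger by an amount that tends in probability to $\eta+\eta^2\le2\eta$. Since $2n\eta=\epsilon/2<\epsilon-3/4$, ERM selects some $f_h$ with overall probability greater than $\delta=1/(10\epsilon^2)$.

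The excess loss is then at least $\epsilon/(5n)$. For this $\delta$ and large $m$, the right side of (1) with $R=\bar R$ is $O(\log\epsilon)/n$, with an absolute implied constant. So (1) fails for large $\epsilon$.
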